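\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ve}{\varepsilon}
\newcommand{\op}{\oplus}
\newcommand{\om}{\ominus}
\newcommand{\dn}{\downarrow}
\newcommand{\up}{\uparrow}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title{Radius of convergence and error bounds for\\
perturbed Markov modulated fluid models}
\author{Claude}
\date{Autonomous unpublished manuscript}
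\maketitle

\begin{abstract}
We study the matrix of first return probabilities of a fluid model with
finitely many phases and an irreducible generator. The generator and the rates
are perturbed linearly, and null rates may become positive or negative. With no
condition on the drift, the perturbed matrix is given by one of two power
series in $\ve$, according to the sign of the perturbed drift. This holds for
$0<\ve<1/(\gamma s\sqrt R)$, and the error after the term of order $k$ is at
most $(\gamma s\sqrt R\,\ve)^{k+1}$. Here $s$ is an explicit relative size of
the perturbation, $R$ is the largest commute time of the symmetrized jump chain
of the phases, and $\gamma$ is an absolute constant. A family of models with
five phases shows that the order $\sqrt R$ cannot be improved.

\noindent\underline{Keywords}: Markov modulated fluid models; First return
probabilities; Series expansions; Radius of convergence; Commute time.
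\end{abstract}

\section{Introduction}

A series expansion replaces a perturbed stochastic model by a few corrections
to a simpler one. To rely on it, one needs to know how large the perturbation
may be and how much is lost by truncating the series. For fluid models the
question is delicate when the system is close to null recurrence, when the
rates have different orders of magnitude, and when small rates have been
rounded to zero. We give one answer that covers the three situations.

The stationary theory of Markov modulated fluid models is developed in Rogers
\cite{rogers} and Asmussen \cite{asmussen}. Since Ramaswami \cite{ram},
computations have been organized around the matrix of first return
probabilities, which is our object of study.

Let the \emph{phase} $\varphi(t)$ be a Markov chain on a finite set $\cS$ with
generator $A$, and let $C=\diag(c_i)$ be a real \emph{rate matrix}. The
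unrestricted \emph{level} is
\[
Y(t)=Y(0)+\int_0^t c_{\varphi(t')}\,\dd t' .
\]
The sets of phases with positive, null and negative rates are $\cS_+$, $\cS_0$
and $\cS_-$, and $\cS_N=\cS_+\cup\cS_-$. Vectors and matrices are partitioned
accordingly. The perturbed model is defined for small $\ve>0$ by
\[
A(\ve)=A+\ve\tilde A,\qquad C(\ve)=C+\ve\tilde C,
\qquad \tilde C=\diag(\tilde c_i),
\]
with real $\tilde A$ and $\tilde C$. Our only hypotheses are the following.

\begin{assumption}\label{ass}
The generator $A$ is irreducible and the sets $\cS_+$, $\cS_-$ are not empty.
Furthermore, $\tilde A\one=0$, where $\one$ is the vector of ones, and
$\tilde A_{ij}\ge0$ whenever $A_{ij}=0$.
\end{assumption}

The \emph{drift} is $\mu(\ve)=\xi(\ve)C(\ve)\one$, where $\xi(\ve)$ is the
stationary vector of $A(\ve)$. It may have any sign.

Let $\tau_-=\inf\{t>0:Y(t)<0\}$, and write $\PP_{x,i}$ for the law of the
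process started at level $x$ in phase $i$. The matrix $\Psi$ of first return
probabilities has entries
\begin{equation}\label{defPsi}
\PP_{0,i}[\tau_-<\infty,\ \varphi(\tau_-)=j]
\end{equation}
for $i\in\cS_+$, $j\in\cS_-$. With $Q=A_{NN}-A_{N0}A_{00}^{-1}A_{0N}$, it is the
minimal nonnegative solution of the Riccati equation
\[
C_+^{-1}(Q_{+-}+Q_{++}\Psi)+\Psi|C_-^{-1}|(Q_{--}+Q_{-+}\Psi)=0,
\]
see \cite{rogers}. The linearization of this equation is the Sylvester operator
$M\mapsto KM+MU$, where $K=C_+^{-1}Q_{++}+\Psi|C_-^{-1}|Q_{-+}$ and
$U=|C_-^{-1}|(Q_{--}+Q_{-+}\Psi)$.

The perturbation splits $\cS_0$ into the sets $\cS_\op$, $\cS_\circ$, $\cS_\om$
on which $\tilde c_i$ is positive, null and negative. We write $H(\ve)$ for the
matrix of the probabilities \eqref{defPsi} in the perturbed model, for all
$i\in\cS$ and $j\in\cS_\om\cup\cS_-$. Its rows in $\cS_+\cup\cS_\op$ form the
perturbed first return matrix $\Psi(\ve)$.

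The closest earlier result is that of Dendievel and Latouche
\cite[Theorem 3.7]{DL}. They assume that $\mu(0)<0$, $\tilde A=0$ and
$\cS_\circ=\emptyset$, show that $\Psi(\ve)$ is analytic near zero, and
determine the terms of
$\Psi(\ve)=\overline\Psi+\ve\Psi^{(1)}+O(\ve^2)$. The neighborhood and the
remainder are not quantified. They come from the Implicit Function Theorem,
through the inverse of the Sylvester operator, which is singular at zero drift.

Other work keeps the partition of the phases fixed. Guo and Bai \cite{GB} give
a perturbation bound and a condition number for the Riccati equation. Guo and
Higham \cite{GH} give qualitative local bounds that include the case of zero
drift, and Xue, Xu and Li \cite{XXL} give entrywise relative bounds. Aksamit,
O'Reilly and Palmowski \cite{AOP} compute first derivatives of stationary and
transient quantities.

Our bounds involve two numbers. Let $q_i=-A_{ii}$, let $P=I+\diag(q_i)^{-1}A$ be
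the transition matrix of the jump chain and let $\pi$ be its stationary vector.
For a real vector $v$, put $\osc v=\max_iv_i-\min_iv_i$ and
\begin{equation}\label{defR}
\cE(v)=\frac12\sum_{i,j}\pi_iP_{ij}(v_j-v_i)^2,\qquad
R=\max_{v:\ \osc v>0}\frac{(\osc v)^2}{\cE(v)} .
\end{equation}
If $P^*$ is the time reversal of $P$, then $R$ is the largest mean commute time
between two states of the chain $(P+P^*)/2$, see \cite[Chapter 3]{AF}. The size
$s$ of the perturbation is the largest of the four numbers
\begin{equation}\label{defs}
\max_{A_{ij}>0}\frac{|\tilde A_{ij}|}{A_{ij}},\quad
\sqrt R\,\max_i\sum_{j:A_{ij}=0}\frac{\tilde A_{ij}}{q_i},\quad
\max_{i\in\cS_N}\frac{|\tilde c_i|}{|c_i|},\quad
\|A_{00}^{-1}\tilde C_0\|\max_{i\in\cS_N}\frac{q_i}{|c_i|},
\end{equation}
where $\|\cdot\|$ is the maximum norm for column vectors and the maximum
absolute row sum for matrices. The last number compares the fluid moved during
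a stay in $\cS_0$ with the fluid moved during a stay in a phase of $\cS_N$.

Theorem \ref{main} provides an absolute constant $\gamma$ and two power series
such that, for $0<\ve<1/(\gamma s\sqrt R)$ and all $k\ge0$,
\begin{equation}\label{intro}
\Big\|\Psi(\ve)-\sum_{j=0}^k\ve^j\Psi^{(j)}\Big\|
\le(\gamma s\sqrt R\,\ve)^{k+1}.
\end{equation}
One series applies when $\mu(\ve)\le0$ and the other when $\mu(\ve)\ge0$. Thus
the three restrictions in \cite[Theorem 3.7]{DL} are removed, and the range of
validity and the error are controlled at every order. For given $s$ and $R$,
the bound does not depend on the number of phases, on the rates, or on the
distance to null recurrence. The order $\sqrt R$ is optimal in the worst case,
already under the hypotheses of \cite{DL}. The value of $\gamma$ produced by
the proof is very large, and we do not try to optimize it.

The proof does not invert the Sylvester operator. We observe the level on a
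grid so coarse that the phase is forgotten between two grid points, and we
obtain the equation of a quasi-birth-and-death process (QBD) with blocks close
to rank one. A different reduction to a QBD is in \cite{ram}. We borrow the
decoupling of slow and fast variables from Chang \cite{chang}, and the shift
technique from He, Meini and Rhee \cite{HMR}. The energy estimate of Section
\ref{s:band} is a form of Caccioppoli's inequality, with a corrector as in
homogenization theory. The square root of a mixing parameter also appears in
perturbation bounds for Gibbs samplers, see Lin, Smith and Zhao \cite{LSZ}.

Section \ref{s:gen} contains the basic estimates for a change of generator, and
Section \ref{s:band} determines the mesh of the grid. In Section \ref{s:rate}
we treat the slow solutions, then the boundary layer due to the migration of
$\cS_0$, and we combine them to prove the main theorem. Section \ref{s:stat}
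gives an application to the stationary probability of an empty buffer. The
example of Section \ref{s:ex} proves optimality.

\section{Perturbation of the phase generator}\label{s:gen}

Products, moduli and inequalities of column vectors are taken componentwise.
Blocks indexed by an empty set are to be omitted. We use an absolute constant
$\kappa\in(0,1/64]$, which will be reduced finitely many times. We write
$a\lesssim b$ if $a$ is at most $b$ times an absolute constant that does not
depend on $\kappa$. Unless it is said to be positive, $\ve$ is a complex number
with
\[
|\ve|<r:=\kappa/(s\sqrt R),
\]
and \emph{analytic} means analytic in this disc ($r=\infty$ if $s=0$).

Dividing the $i$th rows of a generator and of a rate matrix by the same
positive number is a change of time. It affects neither the probabilities
\eqref{defPsi} nor the sign of the drift. We divide the $i$th rows of
$A,\tilde A,C,\tilde C$ by $q_i$ and rescale the level. This leaves $R$ and $s$
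unchanged, so in the proofs we assume that
\[
A=P-I,\qquad \min_{i\in\cS_N}|c_i|=1 .
\]
Define
\[
\Gamma(v,w)_i=\sum_jP_{ij}(v_j-v_i)(w_j-w_i),\qquad \Gamma(v)=\Gamma(v,\bar v).
\]
Then $|Av|\le\sqrt{\Gamma(v)}\le2\|v\|$, and
$\cE(v)=\frac12\pi\Gamma(v)=-\pi(v\,Av)$ for real $v$.

\begin{lemma}\label{l:poisson}
If $g\ge0$ and the real vector $v$ satisfies $Av=(\pi g)\one-g$, then
$\osc v\le R\,\pi g$. The mean time to reach one phase from another is at most
$R$. In particular, $R\ge1$.
\end{lemma}

\begin{proof}
We have $(\osc v)^2/R\le\cE(v)=\pi(vg)-(\pi v)(\pi g)\le(\pi g)\osc v$. If $-v$
is the vector of mean hitting times of phase $j$, the equation holds with
$g_i=\delta_{ij}/\pi_j$, and $v_j=0$.
\end{proof}

Next, we transfer the perturbation of the non-null rates to the generator. Put
$\rho_i=\tilde c_i/c_i$ on $\cS_N$ and $\rho_i=0$ on $\cS_0$, and divide the
$i$th rows of $A(\ve)$ and $C(\ve)$ by $1+\ve\rho_i$. For $0<\ve<r$ the
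generator $A(\ve)$ is irreducible and this is again a change of time. We obtain
\[
\hat A=A+\Delta\quad\text{and}\quad C+\ve D,\qquad
\Delta_{ij}=\ve\,\frac{\tilde A_{ij}-\rho_iA_{ij}}{1+\ve\rho_i},
\]
where $D$ is diagonal, equal to $\tilde C_0$ on $\cS_0$ and to zero on $\cS_N$.
By \eqref{defs}, $|\tilde Av|\le s\sqrt{\Gamma(v)}+2s\|v\|/\sqrt R$. Therefore
\begin{equation}\label{Delta}
\Delta\one=0,\qquad
|\Delta v|\le4\kappa\big(\sqrt{\Gamma(v)/R}+\|v\|/R\big),
\end{equation}
and in particular $\|\Delta\|\le12\kappa/\sqrt R$ and $\|\hat A\|\le3$.

Consider the model with generator $A$ and any real rate matrix $C^\sharp$. For
a $C^1$ function $u$ of the level with values in $\mathbb C^{\cS}$, put
$\cL u=C^\sharp u'+Au$. Then
\begin{equation}\label{product}
\cL(uw)=u\,\cL w+w\,\cL u+\Gamma(u,w).
\end{equation}
Fix an initial state $(x,i)$ and a stopping time $T$ of finite mean. Assume that
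up to time $T$ the level stays in an interval on which $u'$ is bounded and
$\|u\|\le M$. Write
\[
u[T]=u_{\varphi(T)}(Y(T)),\qquad
\cI g=\EE_{x,i}\int_0^Tg_{\varphi(t)}(Y(t))\,\dd t .
\]
Dynkin's formula, applied to $u$ and to $|u|^2$, gives
\begin{equation}\label{dynkin}
|u_i(x)-\EE_{x,i}u[T]|\le\cI|\cL u|,\qquad
\cI\Gamma(u)\le M^2+2M\,\cI|\cL u| .
\end{equation}

\begin{lemma}\label{l:stab}
In this setting, if $\EE_{x,i}T\le R$, then
\[
|u_i(x)-\EE_{x,i}u[T]|\le2\,\cI|C^\sharp u'+\hat Au|+16\kappa M .
\]
For every nonempty proper subset $\mathcal J$ of $\cS$ and every vector $v$,
\begin{equation}\label{static}
\|v\|\le2\|v_{\cS\setminus\mathcal J}\|
+4\big\|A_{\mathcal{JJ}}^{-1}\,|(\hat Av)_{\mathcal J}|\big\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $y=\cI|\cL u|$ and $a=\cI|C^\sharp u'+\hat Au|$. By \eqref{Delta}, the
Cauchy--Schwarz inequality and \eqref{dynkin},
\[
y\le a+4\kappa\big(\sqrt{\cI\Gamma(u)}+M\big)\le a+4\kappa(2M+y).
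\]
Hence $y\le2a+16\kappa M$, which gives the first claim. For the second, take
$C^\sharp=0$ and $u\equiv v$, let $T$ be the exit time from $\mathcal J$, and
use Lemma \ref{l:poisson}.
\end{proof}

\section{Exit from a band}\label{s:band}

We recall some elementary facts, valid for every irreducible model $(A,C)$ with
rates of both signs. The level at the successive returns to a given phase is a
nondegenerate random walk whose mean has the sign of the drift. So
$\tau_-<\infty$ almost surely if the drift is negative or zero, and
$\PP_{x,i}[\tau_-<\infty]\to0$ as $x\to\infty$ if it is positive. The exit time
$T=\inf\{t:Y(t)\notin[x_1,x_2]\}$ from a bounded interval is finite.

The solutions of $Cu'+Au=0$ are determined by their value at one point, and the
dimension of their space is the number of non-null rates. On $[x_1,x_2]$ they
satisfy $u_i(x)=\EE_{x,i}u[T]$. The right-hand side only involves the
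\emph{boundary data} $u_-(x_1)$ and $u_+(x_2)$. By a count of dimensions, these
data may be prescribed arbitrarily.

From now on $\cL u=Cu'+Au$. The next lemma concerns the unperturbed model.

\begin{lemma}\label{l:band}
Let $\eta=10^{-3}$. There is $L>0$ such that the exit time $T$ from $[-L,L]$
has the following properties.
\begin{itemize}
\item[(a)] $\EE_{x,i}T\lesssim R$ for all $|x|\le L$ and $i\in\cS$.
\item[(b)] The matrix $B^0$ with entries $\PP_{0,i}[\varphi(T)=j]$ satisfies
$\|B^0-\one\beta\|\le\eta/2$, where $\beta$ is any of its rows.
\end{itemize}
\end{lemma}

\begin{proof}
Put $c=C\one$ and $\mu=\pi c$. Replacing $C$ by $-C$ if needed, we assume that
$\mu\ge0$. Let $h$ solve $Ah=\mu\one-c$ with $\min_i h_i=0$, and define
\[
\sigma^2=\pi\Gamma(h)=2\cE(h)>0,\qquad
\ell=\max(\sigma\sqrt R,\ \mu R),\qquad L=m^2\ell,
\]
where $m\ge4$ is an absolute constant chosen at the end. By \eqref{defR},
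$0\le h\le\ell$. We also have $\cL(x\one+h)=\mu\one$.

By Lemma \ref{l:poisson} there is $v$ with $Av=\sigma^2\one-\Gamma(h)$ and
$0\le v\le\ell^2$. On $[-L,L]$, the function $w(x)=((x+2L)\one+h)^2+v$ satisfies
$0\le w\le17L^2$ and
\[
\cL w=2\mu\big((x+2L)\one+h\big)+\sigma^2\one
\ge\mu\ell+\sigma^2\ge\ell^2/R .
\]
Dynkin's formula at time $\min(T,t)$, with $t\to\infty$, gives
$\EE_{x,i}T\le17m^4R$. This is (a).

For (b), take a real vector $f$ with $\|f\|\le1$ and let
$u_i(x)=\EE_{x,i}f_{\varphi(T)}$. We must show that $\osc u(0)\le\eta/2$. In the
rest of the proof, implied constants do not depend on $m$.

Let $A^*=P^*-I$, the adjoint of $A$ with respect to $\pi$, and let $h^*$ solve
$A^*h^*=\mu\one-c$ with $\min_i h_i^*=0$. The form $\cE$ is the same for $P$ and
$P^*$, and
\[
\cE(h^*)=-\pi(h^*A^*h^*)=-\pi(h^*Ah)=-\pi(hA^*h^*)=-\pi(hAh)=\cE(h).
\]
Hence $0\le h^*\le\ell$. Fix a smooth function $\chi\ge0$, equal to $1$ on
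$[-\frac14,\frac14]$ and to $0$ outside $[-\frac12,\frac12]$, and put
$\psi_i(x)=\chi((x-h_i^*)/L)$. Each $\psi_i$ has its support in $(-L,L)$ and
equals $1$ on $[0,m\ell]$. By Taylor's formula,
\[
\psi_j-\psi_i=-(h_j^*-h_i^*)\psi_i'+e_{ij},\qquad
\int|e_{ij}|\,\dd x\lesssim(h_j^*-h_i^*)^2/L .
\]
It follows that $(A^*\psi-C\psi')_i=-\mu\psi_i'+\sum_jP_{ij}^*e_{ij}$. Since
$\cL u^2=\Gamma(u)$ and $|u|\le1$, integration by parts gives
\[
2\int_0^{m\ell}\cE(u)\,\dd x\le\int\pi(\psi\,\cL u^2)\,\dd x
=\int\pi\big(u^2(A^*\psi-C\psi')\big)\,\dd x
\lesssim\mu+\frac{\sigma^2}L\lesssim\frac\ell R .
\]
By \eqref{defR}, there is $x_0\in[0,m\ell]$ with $\osc u(x_0)\lesssim m^{-1/2}$.

Start from $(0,i)$ and let $p$ be the probability of leaving $[-L,x_0]$ through
$-L$. Optional stopping of the submartingale $Y(t)+h_{\varphi(t)}$ gives
$0\le-pL+x_0+\ell$, so that $p\le2/m$. Optional stopping of $u$ then gives
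$|u_i(0)-u_j(x_0)|\le\osc u(x_0)+4/m$ for all $i$ and $j$. Thus
$\osc u(0)\lesssim m^{-1/2}$, and it suffices to take $m$ large.
\end{proof}

We fix $L$ and $\beta$. They do not depend on the perturbation.

\section{Perturbation of the null rates}\label{s:rate}

The passage probabilities of the perturbed model solve
\begin{equation}\label{ode}
(C+\ve D)u'+\hat Au=0 .
\end{equation}
By \eqref{static} with $\mathcal J=\cS_0$, the matrix $\hat A_{00}$ is
nonsingular, and
\[
\Pi=-\hat A_{00}^{-1}\hat A_{0N},\qquad \Omega=-\ve\hat A_{00}^{-1}\tilde C_0
\]
satisfy $\|\Pi\|\le2$ and $\|\Omega\|\le4s|\ve|\le4\kappa$. The matrices
$W_1=-C_N^{-1}\hat A_{NN}$ and $W_2=-C_N^{-1}\hat A_{N0}$ have norm at most $3$.
Equation \eqref{ode} reads
\begin{equation}\label{split}
u_N'=W_1u_N+W_2u_0,\qquad u_0=\Pi u_N+\Omega u_0' .
\end{equation}
We decouple this system by solving
\begin{equation}\label{chang}
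\Lambda=\Pi+\Omega\Lambda(W_1+W_2\Lambda),\qquad
V=W_2+(W_1+V\Pi)V\Omega .
\end{equation}
Note that $\Pi\one=\one$ and $W_1\one+W_2\one=0$. For small $\kappa$, the
right-hand sides in \eqref{chang} are therefore contractions of the sets
$\{\|\Lambda\|\le3,\ \Lambda\one=\one\}$ and $\{\|V\|\le4\}$, uniformly in
$\ve$. The fixed points are uniform limits of analytic iterates, so they are
analytic. The same argument applies to the other contractions below. We put
\[
Z=W_1+W_2\Lambda,\qquad\Theta=V\Omega,
\]
so that $\|Z\|\le12$, $Z\one=0$ and $\|\Theta\|\le16\kappa$.

\subsection{Slow solutions in a band}

We call $u$ a \emph{slow solution} if $u_N'=Zu_N$ and $u_0=\Lambda u_N$. By
\eqref{chang}, slow solutions solve \eqref{ode}. They form a space of dimension
$|\cS_N|$, which contains the constant $\one$ and is closed under translation
and differentiation. They satisfy $\|u'(x)\|\le36\|u(x)\|$.

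\begin{lemma}\label{l:slow}
Let $0<x_2-x_1\le2L$, and let $T$ be the exit time of the unperturbed model
from $[x_1,x_2]$. Every slow solution satisfies
\[
|u_i(x)-\EE_{x,i}u[T]|\lesssim\kappa\max_{[x_1,x_2]}\|u\|,
\qquad x\in[x_1,x_2],\ i\in\cS .
\]
\end{lemma}

\begin{proof}
Assume that $\|u\|\le1$ on the interval. Define the vector $b$ by $b_N=0$ and
$b_0=-\ve A_{00}^{-1}\tilde C_0\one$. Then $\|b\|\le\kappa/\sqrt R$, and
$Ab+\ve D\one$ vanishes on $\cS_0$. In particular
$\|\ve D\|\le2\kappa/\sqrt R$.

Let $\hat u=u-bu'$. Since $\cL u=-\Delta u-\ve Du'$, the rule \eqref{product}
gives
\[
\cL\hat u=-\Delta u-(Ab+\ve D\one)u'-b\,\cL u'-\Gamma(b,u').
\]
The first term is bounded by \eqref{Delta}. The second vanishes on $\cS_0$. For
$i\in\cS_N$, its first factor has modulus at most $\|b\|$, and
\[
|u_i'|\le|c_iu_i'|=|(\hat Au)_i|\le2\sqrt{\Gamma(u)_i}+1/R .
\]
For the third term, $\|\cL u'\|=\|\Delta u'+\ve Du''\|\lesssim1/\sqrt R$. The
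modulus of the last one is at most $2\|b\|\sqrt{\Gamma(u')}$. Altogether,
\begin{equation}\label{corrected}
|\cL\hat u|\lesssim
\kappa\big(\sqrt{\Gamma(u)/R}+\sqrt{\Gamma(u')/R}+1/R\big).
\end{equation}

Let $e$ be the supremum of $\cI\Gamma(u)$ over all initial states and all slow
solutions bounded by $1$ on the interval. It is finite by Lemma
\ref{l:band}(a). Since $u'/36$ is one of these solutions, \eqref{corrected},
Lemma \ref{l:band}(a) and the Cauchy--Schwarz inequality give
\begin{equation}\label{Iuhat}
\cI|\cL\hat u|\lesssim\kappa(1+\sqrt e).
\end{equation}
From $\|\hat u-u\|\le36\kappa/\sqrt R$ we get $\|\hat u\|\le2$ and
$\Gamma(u)\lesssim\Gamma(\hat u)+1/R$. The second inequality in \eqref{dynkin},
applied to $\hat u$, now shows that $\cI\Gamma(u)\lesssim1+\sqrt e$. Taking the
supremum, we find that $e\lesssim1$. The lemma follows from \eqref{Iuhat}, from
the first inequality in \eqref{dynkin} for $\hat u$, and from the bound on
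$\hat u-u$.
\end{proof}

For small $\kappa$, the lemma yields the maximum principle
\begin{equation}\label{maxp}
\max_{[x_1,x_2]}\|u\|\le2\max\big(\|u_-(x_1)\|,\|u_+(x_2)\|\big),
\qquad 0<x_2-x_1\le2L .
\end{equation}
The square matrix which maps $u_N(0)$ to the boundary data is thus nonsingular.
So there is exactly one slow solution with given boundary data, and it is
analytic in $\ve$.

Define the matrix $B$ of order $|\cS|$ by $Bf=u(0)$, where $u$ is the slow
solution with $u_-(-L)=f_-$ and $u_+(L)=f_+$. By Lemma \ref{l:slow} and
\eqref{maxp}, $\|B-B^0\|\lesssim\kappa$. Also $B\one=\one$. Hence, for small
$\kappa$,
\[
B=\one\beta+J,\qquad J\one=0,\qquad\|J\|\le\eta .
\]
A superscript $+$ or $-$ on $B$, $J$ or $\beta$ indicates that the columns
outside $\cS_+$ or $\cS_-$ are replaced by zero. Then $B=B^-+B^+$, and for every
slow solution the vectors $v_k=u(kL)$ satisfy
\begin{equation}\label{rec}
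v_k=B^-v_{k-1}+B^+v_{k+1}.
\end{equation}

\subsection{Slow solutions on the half-line}

Let $p^\pm=\beta^\pm\one$, so that $p^-+p^+=1$. The row vector
$\nu=\beta(I-J)^{-1}$ is analytic and satisfies $\nu\one=1$, $\nu B=\nu$ and
$\|\one\nu\|\le1/(1-\eta)$. The next lemma adapts two devices from the theory
of QBDs: iteration from a stochastic matrix, and the shift \cite{BLM,HMR}.

\begin{lemma}\label{l:qbd}
The equation $G=B^-+B^+G^2$ has the following analytic solutions. They have
norm at most $3$, and their columns outside $\cS_-$ are zero.
\begin{itemize}
\item[(a)] If $p^-\ge1/3$, there is a solution $G^\dn$ such that
$G^\dn\one=\one$ and, for every $f$, the sequence $(G^\dn)^kf$ converges to a
multiple of $\one$.
\item[(b)] If $p^+\ge1/3$, there is a solution $G^\up$ with the following
property. If a bounded sequence $(v_k)_{k\ge0}$ satisfies \eqref{rec} for
$k\ge1$, and if $\nu B^+v_{k+1}-\nu B^-v_k\to0$, then $v_1=G^\up v_0$.
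Moreover, $\|G^\up\|<1$ if $p^-<1/3$.
\end{itemize}
\end{lemma}

\begin{proof}
We work with matrices whose columns outside $\cS_-$ are zero. Both maps below
preserve this property.

(a) Let $g=\beta^-/p^-$, and consider the map $G\mapsto B^-+B^+G^2$ on the set
\[
\{G\one=\one,\ \|G-\one g\|\le1/20\}.
\]
On this set $G^2=\one gG+(G-\one g)^2$, so the map has Lipschitz constant at
most $\frac{11}{10}(\frac23+\eta)<\frac34$. It preserves the condition
$G\one=\one$, and it moves $\one g$ by $J^-+J^+\one g$, of norm at most $2\eta$.
As $2\eta+\frac34\cdot\frac1{20}<\frac1{20}$, it is a contraction of the set.
Write its fixed point as $G=\one g+M$. Since $M\one=0$,
\[
G^k=M^k+\one g(I+M+\dots+M^{k-1}),
\]
which proves the convergence.

(b) Let $M_0=\one\nu B^-$ and $M_1=(I-\one\nu)B^+=(I-\one\nu)J^+$. Since
$p^-\le2/3$, we have $\|B^-\|\le p^-+\eta$, $\|M_0\|\le p^-+2\eta$ and
$\|M_1\|\le3\eta$. On the ball $\|G\|\le3$, the right-hand side of
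\begin{equation}\label{shift}
G=B^-+M_0G+M_1G^2
\end{equation}
has norm at most $\frac83+34\eta<3$ and Lipschitz constant at most
$\frac23+20\eta<1$. Let $G=G^\up$ be the fixed point. Multiplying \eqref{shift}
by $\nu$ gives $\nu G=\nu B^-+\nu B^-G$, that is, $\nu B^+G=\nu B^-$. Hence
$M_0G+M_1G^2=B^+G^2$, and $G$ solves the original equation. If $p^-<1/3$, then
$\|G\|\le(p^-+28\eta)/(1-p^--2\eta)<1$.

Let $(v_k)$ be as in the statement. By \eqref{rec} and $\nu=\nu B$, the number
$\nu B^+v_{k+1}-\nu B^-v_k$ does not depend on $k$, so it is zero. Therefore
$v_k=B^-v_{k-1}+M_0v_k+M_1v_{k+1}$. By \eqref{shift}, the bounded sequence
$d_k=v_k-Gv_{k-1}$ satisfies
\[
d_k=M_0d_k+M_1(Gd_k+d_{k+1}),\qquad k\ge1 .
\]
Thus $\sup_k\|d_k\|\le(\frac23+14\eta)\sup_k\|d_k\|$, and $d_1=0$.
\end{proof}

Let $G$ be one of these solutions and let $f$ be supported on $\cS_-$. For
$k\ge0$, take the slow solution with boundary data $(G^kf)_-$ and
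$(G^{k+2}f)_+$ on $[kL,(k+2)L]$. By \eqref{rec}, its value at the midpoint is
$G^{k+1}f$. The solutions with indices $k$ and $k+1$ therefore have the same
boundary data on $[(k+1)L,(k+2)L]$, and they coincide by \eqref{maxp}. We obtain
a single slow solution $u$ with
\begin{equation}\label{half}
u_-(0)=f_-,\qquad u(L)=Gf,\qquad
\max_{[kL,(k+2)L]}\|u\|\le18\|G^kf\|\quad(k\ge0).
\end{equation}
We write $u(0)=\Xi f_-$. The matrix $\Xi$ is analytic, $\Xi_-=I$ and
$\|\Xi\|\le18$. It is denoted by $\Xi^\dn$ or $\Xi^\up$ according to the choice
of $G$.

\subsection{Migration of $\cS_0$ and the boundary layer}

We call $w$ a \emph{layer solution} if
\begin{equation}\label{layer}
w_N=\Theta w_0,\qquad\tilde C_0w_0'+(\hat Aw)_0=0 .
\end{equation}
For $\ve>0$, the function $u(x)=w(x/\ve)$ then solves \eqref{ode}. Indeed, the
second equation in \eqref{split} holds by construction, and \eqref{chang} gives
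\[
u_N'=V\Omega u_0'=(V-V\Pi V\Omega)u_0=W_2u_0+W_1u_N .
\]

\begin{lemma}\label{l:layer}
The layer solutions form a space of dimension $|\cS_\op|+|\cS_\om|$, which
contains no nonzero polynomial. Those that are bounded on $[0,\infty)$ tend to
zero at infinity, and their initial values form the range of an analytic matrix
$\Phi$ with
\[
\Phi_\om=I,\qquad\|\Phi\|\le2,\qquad\Phi_N=\Theta\Phi_0 .
\]
\end{lemma}

\begin{proof}
Suppose that $v_\op=0$, $v_\om=0$, $v_N=\Theta v_0$ and $(\hat Av)_\circ=0$.
Then \eqref{static} with $\mathcal J=\cS_\circ$ gives
$\|v\|\le32\kappa\|v\|$, so that $v=0$. We may therefore eliminate $w_N$ and
$w_\circ$ from \eqref{layer}. What remains is a linear differential system for
$(w_\op,w_\om)$, with an analytic coefficient matrix $\hat Z$.

Let $w$ be a layer solution with $M=\sup_{x\ge0}\|w(x)\|<\infty$. We apply Lemma
\ref{l:stab} with $C^\sharp=D$, starting in $\cS_0$, and with $T$ the minimum of
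$\tau_-$ and the exit time from $\cS_0$. At time $T$, either the phase is in
$\cS_N$, where $|w|\le16\kappa M$, or the level is zero and the phase is in
$\cS_\om$. Hence $M\le\|w_\om(0)\|+32\kappa M$, and so
\begin{equation}\label{layerbound}
M\le2\|w_\om(0)\| .
\end{equation}
In the same way, a solution bounded on $(-\infty,0]$ is determined by
$w_\op(0)$. For a solution bounded on the whole line, we take for $T$ the exit
time from $\cS_0$ and find that $w=0$.

Thus $\hat Z$ has no eigenvalue on the imaginary axis. Its stable and unstable
subspaces have dimensions at most $|\cS_\om|$ and $|\cS_\op|$, hence exactly
these. By \eqref{layerbound}, the stable subspace is a graph over the
coordinates in $\cS_\om$, which defines $\Phi$. The matrix $\Phi$ is analytic
because the spectral projector on that subspace is analytic.
\end{proof}

\subsection{General case}

\begin{theorem}\label{main}
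There is an absolute constant $\gamma\ge1$ with the following property. Let
Assumption \ref{ass} hold, define $R$ and $s$ by \eqref{defR} and \eqref{defs},
and put $\omega=\gamma s\sqrt R$. There are two matrix functions $F^\dn$ and
$F^\up$, analytic in the disc $|\ve|<1/\omega$, such that:
\begin{itemize}
\item[(a)] for $0<\ve<1/\omega$,
\[
H(\ve)=F^\dn(\ve)\ \text{ if }\mu(\ve)\le0,\qquad
H(\ve)=F^\up(\ve)\ \text{ if }\mu(\ve)\ge0;
\]
\item[(b)] if $F(\ve)=\sum_{j\ge0}\ve^jF^{(j)}$ is either function, then
\[
\Big\|F(\ve)-\sum_{j=0}^k\ve^jF^{(j)}\Big\|\le(\omega|\ve|)^{k+1}
\qquad\text{for all }k\ge0,\ |\ve|<1/\omega;
\]
\item[(c)] the rows of $F^\dn(0)$ indexed by $\cS_+$ form the matrix
$[\,0\ \ \Psi\,]$ if $\mu(0)\le0$, and the same is true of $F^\up(0)$ if
$\mu(0)\ge0$.
\end{itemize}
In particular, \eqref{intro} holds for $\Psi(\ve)$.
\end{theorem}

\begin{proof}
For each matrix $\Xi$ provided by Lemma \ref{l:qbd} and \eqref{half}, define
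\begin{equation}\label{defF}
F=\begin{bmatrix}\Phi&\Xi\end{bmatrix}
\begin{bmatrix}I&\Xi_\om\\ \Phi_-&I\end{bmatrix}^{-1}.
\end{equation}
We have $\|\Xi_\om\|\le18$ and $\|\Phi_-\|\le32\kappa$. For small $\kappa$, the
inverse therefore exists and has norm at most $38$. This is the last reduction
of $\kappa$. The rows of $F$ in $\cS_\om\cup\cS_-$ form the identity matrix. We
write $F^\dn$ or $F^\up$ according to the choice of $\Xi$. At least one of the
two is defined, and if only one is, we give it both names.

\emph{Proof of (b).} The function $F$ is analytic and $\|F\|\le760$ for
$|\ve|<r$. Cauchy's estimates give $\|F^{(j)}\|\le760r^{-j}$. For
$|\ve|\le r/2$, the remainder after order $k$ is thus at most
$1520(|\ve|/r)^{k+1}$. We take $\gamma=1520/\kappa$.

\emph{Proof of (a) for $\mu(\ve)\le0$.} Here and below, $0<\ve<r$, and
probabilities refer to the model $(\hat A,C+\ve D)$. Since $\tau_-$ is finite,
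every solution of \eqref{ode} that is bounded on $[0,\infty)$ satisfies
\begin{equation}\label{repr}
u_i(x)=\EE_{x,i}\,u_{\varphi(\tau_-)}(0),\qquad x\ge0 .
\end{equation}
Suppose that $p^-<1/3$. Then $\|G^\up\|<1$, and the solution with
$u(0)=F^\up\one$ tends to zero, by \eqref{half} and Lemma \ref{l:layer}. But
\eqref{repr} gives $u\equiv\one$, a contradiction. So $p^-\ge1/3$ and $G^\dn$
exists. The solution with $u(0)=F^\dn f$ is bounded for every $f$, and
\eqref{repr} at $x=0$ gives $F^\dn f=H(\ve)f$.

The model with all rates reversed has the same $R$, $s$, $L$ and $\beta$, with
$p^-$ and $p^+$ exchanged. Applied to that model, the argument shows that
$\mu(\ve)\ge0$ implies $p^+\ge1/3$. Hence $G^\up$ exists in the two remaining
cases.

We also need to decompose the solutions of \eqref{ode}. They form a space of
dimension $|\cS_N|+|\cS_\op|+|\cS_\om|$. The conditions $u_0=\Lambda u_N$ and
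$u_N=\Theta u_0$ together imply $u=0$, because $\|\Theta\Lambda\|\le48\kappa<1$.
Every solution is therefore, in a unique way, the sum
$u(x)=u^{\rm s}(x)+w(x/\ve)$ of a slow solution and a layer solution. Both terms
are fixed linear functions of $u(x)$, since
\[
u^{\rm s}_N(x)=(I-\Theta\Lambda)^{-1}\big(u_N(x)-\Theta u_0(x)\big).
\]

\emph{Proof of (a) for $\mu(\ve)>0$.} Let
$u_i(x)=\EE_{x,i}[f_{\varphi(\tau_-)};\tau_-<\infty]$. By the strong Markov
property and the facts recalled in Section \ref{s:band}, this function solves
\eqref{ode} on $[0,\infty)$ and tends to zero. So $u^{\rm s}$ and $w$ tend to
zero as well. By Lemma \ref{l:layer}, $w(0)$ is in the range of $\Phi$. By Lemma
\ref{l:qbd}(b), $u^{\rm s}(L)=G^\up u^{\rm s}(0)$, and comparison with
\eqref{half} at the point $L$ shows that $u^{\rm s}(0)=\Xi^\up u^{\rm s}_-(0)$.
Thus $H(\ve)f=u(0)$ is in the range of $F^\up$. Its components in
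$\cS_\om\cup\cS_-$ are those of $f$, so $H(\ve)f=F^\up f$.

\emph{Proof of (a) for $\mu(\ve)=0$.} It remains to show that $G^\dn=G^\up$.
Since the drift is zero, there is $h$ with $\hat Ah=-(C+\ve D)\one$, and
$x\one+h$ solves \eqref{ode}. Its layer part is a polynomial and so vanishes.
Thus $x\one+h$ is slow, and \eqref{rec} gives $h=Bh+L(B^+-B^-)\one$. Multiplying
by $\nu$, we find that $\nu B^+\one=\nu B^-\one$. By Lemma \ref{l:qbd}(a), the
sequence $v_k=(G^\dn)^kf$ then meets the conditions of Lemma \ref{l:qbd}(b).
Hence $G^\dn f=G^\up f$ for all $f$.

\emph{Proof of (c).} At $\ve=0$ we have $\Theta=0$, hence $\Phi_N=0$, and the
rows of \eqref{defF} in $\cS_+$ are $[\,0\ \ \Xi_+(0)\,]$. The matrix $\Xi(0)$
does not depend on $\tilde A$ and $\tilde C$. The proof of (a) for
$\tilde A=\tilde C=0$ shows that the matrix $\Xi$ selected by the sign of
$\mu(0)$ exists and satisfies $\Xi_+(0)=\Psi$.
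\end{proof}

The theorem bounds the error made when small rates are rounded to zero, even if
the rounding changes the sign of the drift.

\begin{corollary}
Under Assumption \ref{ass}, for $0<\ve<1/\omega$,
\[
\big\|\,[\,\Psi_{+\om}(\ve)\quad\Psi_{+-}(\ve)-\Psi\,]\,\big\|\le3\omega\ve .
\]
\end{corollary}

\begin{proof}
If $\mu(0)\mu(\ve)\ge0$, use Theorem \ref{main} with $k=0$. Otherwise the drift
vanishes at some $\ve_1\in(0,\ve)$. There $F^\dn(\ve_1)=F^\up(\ve_1)$, so that
$\|F^\dn(0)-F^\up(0)\|\le2\omega\ve$, and we conclude in the same way.
\end{proof}

\begin{rem}
Two series are needed. For two phases with $q_1=q_2$ and $c_1>0>c_2$, one has
$\Psi=\min(1,|c_2|/c_1)$, which is not differentiable where the drift vanishes.
\end{rem}

\begin{rem}
The coefficients can be computed without $L$ or $B$. The drift is a rational
function of $\ve$, so it has a constant sign for small $\ve>0$. Take
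$\Xi=\Xi^\up$ if it is positive, and $\Xi=\Xi^\dn$ otherwise.

Since $\Omega$ vanishes at $\ve=0$, equations \eqref{chang} give the
coefficients of $\Lambda$ and $V$ one after the other. The invariance of the
stable subspace of $\hat Z$ gives Sylvester equations for those of $\Phi_\op$,
and these are nonsingular because the stable and unstable spectra are disjoint.
The range of $\Xi$ consists of the initial values of the slow solutions that
start in the range of $H(\ve)$. By the strong Markov property, this family of
solutions is closed under translation, so
\[
Z_{+-}+Z_{++}\Xi_+=\Xi_+(Z_{--}+Z_{-+}\Xi_+),\qquad\Xi_+(0)=\Psi .
\]
This expresses $K\Xi_+^{(j)}+\Xi_+^{(j)}U$ in terms of earlier coefficients.

The matrices $-K$ and $-U$ are irreducible M-matrices, and they are both
singular exactly when $\mu(0)=0$, see \cite{guo,GH}. If $\mu(0)\neq0$, the
coefficient $\Xi_+^{(j)}$ is therefore determined. If $\mu(0)=0$, it is
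determined up to a multiple of a positive matrix, the product of two Perron
vectors. This multiple is fixed by $\Xi^\dn\one=\one$ or by
$\hat\xi(C+\ve D)\Xi^\up=0$, where $\hat\xi$ is the stationary vector of
$\hat A$. The last identity holds because $\hat\xi(C+\ve D)u(x)$ is constant by
\eqref{ode} and $u$ tends to zero.

Finally, \eqref{defF} gives the $F^{(j)}$. Under the hypotheses of
\cite[Theorem 3.7]{DL}, the matrices $\overline\Psi$ and $\Psi^{(1)}$ are
submatrices of the first two coefficients of $F^\dn$, by uniqueness of Taylor
coefficients.
\end{rem}

\section{Impact on the probability of an empty buffer}\label{s:stat}

Let $X$ be the level reflected at zero. When $\mu(\ve)<0$, write $p_i(\ve)$ for
the stationary probability that $X=0$ and $\varphi=i$. The series for positive
drift gives an expansion of $p_i(\ve)$ whose error bound does not deteriorate
in heavy traffic.

\begin{corollary}
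Let Assumption \ref{ass} hold with $\tilde A=0$, and put $\xi=\xi(0)$. Let
$s^{\rm r}$ be given by \eqref{defs} for the reversed generator
$A^{\rm r}_{ij}=\xi_jA_{ji}/\xi_i$, and let
$\omega^{\rm r}=\gamma s^{\rm r}\sqrt R$. There are coefficients $p_i^{(j)}$ such
that
\[
\Big|p_i(\ve)-\sum_{j=0}^k\ve^jp_i^{(j)}\Big|\le\xi_i(\omega^{\rm r}\ve)^{k+1}
\]
for all $i\in\cS$, all $k\ge0$ and all $0<\ve<1/\omega^{\rm r}$ with
$\mu(\ve)<0$.
\end{corollary}

\begin{proof}
In the stationary regime, the law of $X$ given $\varphi=i$ is the law of
$\sup_tY(t)$ for the model $(A^{\rm r},C(\ve))$ started at $(0,i)$, see
\cite{asmussen}. Hence $1-p_i(\ve)/\xi_i$ is the $i$th row sum of the matrix
$H(\ve)$ of the model $(A^{\rm r},-C(\ve))$, which has positive drift. Its jump
chain is $P^*$, so it has the same $R$, and Theorem \ref{main} applies.
\end{proof}

\section{Illustration: optimality of the radius}\label{s:ex}

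Let $0<t\le1/10$ and $\cS=\{0,1,2,3,4\}$, with all $q_i$ equal to $1$. The jumps
$1\to2$, $2\to0$, $3\to4$ and $4\to1$ have probability one. From phase $0$ the
chain goes to $1$ with probability $1-t^2$ and to $3$ with probability $t^2$.
We take
\[
C=\diag\Big(0,\,1,\,-1,\,-\frac1t,\,\frac2{5t}\Big),\qquad
\tilde C=\diag(1,0,0,0,0),\qquad\tilde A=0 .
\]
The vector $\pi$ is proportional to $(1,1,1,t^2,t^2)$, so the drift has the sign
of $\ve-3t/5$. The unperturbed model is positive recurrent and its only null
phase migrates to $\cS_+$, a case covered by \cite{DL}.

\begin{theorem}
For these models, $s=1$ and $t^{-2}\le R\le16t^{-2}$. The radius of convergence
of the Taylor series of $\Psi(\ve)$ at $0+$ is at most $32/(s\sqrt R)$. If $t$
is small enough, then $\|\Psi^{(1)}\|\ge s\sqrt R/60$.
\end{theorem}

\begin{proof}
The value of $s$ is immediate. The mean time to go from $0$ to $3$ is at least
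$t^{-2}$, so $R\ge t^{-2}$ by Lemma \ref{l:poisson}. On the cycle $1,2,0,3,4$
every edge has $\pi_iP_{ij}\ge t^2/4$, and any two phases are at most two edges
apart. This gives $R\le16t^{-2}$.

We look for solutions $e^{t\zeta x}v$ of \eqref{ode} with $v_1=1$. The equations
for phases $1$ to $4$ give
\[
v_2=1-t\zeta,\qquad v_0=1-t^2\zeta^2,\qquad
v_4=\frac1{1-2\zeta/5},\qquad v_3=\frac{v_4}{1+\zeta},
\]
and the equation for phase $0$ is
\begin{equation}\label{rat}
\ve=\frac{t(1-\zeta^2-v_3)}{\zeta(1-t^2\zeta^2)} .
\end{equation}
At $\zeta=-3/2$ we have $v_4=5/8$ and $v_3=-5/4$, with derivatives $5/32$ and
$-45/16$. So \eqref{rat} has a local analytic solution $\zeta(\ve)$ with
\[
\zeta(0)=-\frac32,\qquad\zeta'(0)=-\frac{8(1-9t^2/4)}{31t}.
\]
For small $\ve>0$, we apply \eqref{repr} to $\one$ and to $e^{t\zeta x}v$. For
$i=0,1,4$ this gives $\Psi_{i2}(\ve)+\Psi_{i3}(\ve)=1$ and
$\Psi_{i2}(\ve)v_2+\Psi_{i3}(\ve)v_3=v_i$. Using $v_0-v_2=t\zeta v_2$ and
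$v_4-v_3=\zeta v_3$, we obtain
\begin{equation}\label{two}
\Psi_{43}(\ve)=\frac{v_2-v_4}{v_2-v_3},\qquad
t\zeta(\ve)=-\Psi_{03}(\ve)-t\Psi_{42}(\ve).
\end{equation}
As $t\to0$, the derivative of the first expression with respect to $\zeta$ at
$-3/2$ tends to $-5/18$. Hence $t\Psi_{43}^{(1)}\to20/279>4/60$, which proves
the bound on $\Psi^{(1)}$ because $\sqrt R\le4/t$.

Suppose that the series converges for $|\ve|<\varrho$. By \eqref{two},
$\zeta(\ve)$ extends analytically to this disc, and \eqref{rat} persists as an
identity between meromorphic functions. So $\zeta(\ve)$ is injective, and it
omits the pole $-1$ of the right-hand side of \eqref{rat}. By Koebe's
one-quarter theorem \cite{duren}, its image contains the open disc with center
$-3/2$ and radius $\varrho|\zeta'(0)|/4$. This radius is thus at most $1/2$, and
$\varrho\le2/|\zeta'(0)|\le8t\le32/\sqrt R$.
\end{proof}

Since $R\to\infty$ as $t\to0$, the factor $\sqrt R$ in $\omega$ cannot be
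replaced by a function of smaller order, either in the radius or in the error
bound of Theorem \ref{main}.

\end{document}
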